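# Worst-case entering time of a projection-based continuous-time algorithm: linear in the number of constraints, logarithmic in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time algorithms for distributed optimization can enforce affine equality constraints in fixed time by applying signed powers to the projection residual. For the algorithm of Wen and Qin, the entering time was bounded by the settling time $T_\phi$ of a scalar equation. The usual argument for vectors multiplies $T_\phi$ by a power of the dimension $n$. This paper determines the true worst case when powers and signs act componentwise. With $q$ equality constraints, the supremum over all dimensions and problems is exactly $qT_\phi$, and it is approached even with zero costs. The scalar bound is therefore valid for one constraint and fails in general for two or more. In dimension $n$, the supremum over all constraint matrices and convex Lipschitz costs is $T_\phi+\frac14\ln n-\delta+o(1)$, where $0\le\delta<1/768$. The results extend, with the corresponding constants, to two-power feedback with exponents $0<\mu<1<\nu$. The upper bound $qT_\phi$ is proved for $\nu\le3$.

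**Keywords** Multi-agent systems · Distributed optimization · Projection · Fixed-time stability · Settling time

## Introduction

In distributed optimization, a group of agents minimizes a sum of private costs subject to constraints. Continuous-time algorithms for this task are often analyzed in two stages: the states first enter a constraint set, and the remaining dynamics is studied on that set. The length of the first stage matters in applications, because feasibility cannot be guaranteed before it ends.

Fixed-time stability [9] bounds this length independently of the initial point. In [10], Wen and Qin applied the function
$$\phi(s)=\big(|s|^{a/b}+|s|^{2-a/b}\big)\operatorname{sign}(s),\qquad 0<a<b,\tag{1}$$
to the residual of the projection onto $\Omega=\{x\in\mathbb R^n:Ax=c\}$. They bounded the entering time by
$$T_\phi=\frac{\pi b}{2(b-a)},$$
which depends on neither $A$ nor $n$. Their computation treats the residual as a scalar.

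For componentwise feedback, the standard method reduces the system to a scalar Lyapunov inequality through the power-mean inequality. This is how the fixed-time consensus protocols in [2,8,11] are analyzed, and it introduces a power of the number of components. The scalar inequality itself is well understood. Its least settling-time bound was found in [1], a three-term version is treated in [4], and [3] is a recent survey. For (1), this method gives $n^{(b-a)/(4b)}T_\phi$.

It is thus natural to ask how long the algorithm can really stay outside $\Omega$. Neither of the two estimates is the answer, and we know of no earlier determination of this worst case. The contributions are as follows, stated here for (1) acting componentwise.

1. With $q$ equality constraints, the entering time is at most $qT_\phi$ in every dimension. It is also at most $T_\phi+\frac14\ln n$, which replaces the polynomial dependence on $n$ by a logarithmic one (Theorem 1).
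2. The factor $q$ cannot be lowered, even when the costs vanish. We construct constraints that become satisfied one after another, each taking almost the full time $T_\phi$ (Theorem 2). For fixed exponents, the worst case has order $\min\{q,\ln 2n\}$ (Corollary 1).
3. Over all constraint matrices and convex Lipschitz costs, the worst case in dimension $n$ is determined up to $o(1)$. In particular, the coefficient $\frac14$ is sharp (Theorem 3).

The section "Preliminaries and problem description" defines the algorithm and its entering time. The section "Entering time analysis" proves the results. The section "Examples" evaluates the bounds, and the section "Conclusions" lists what remains open.

## Preliminaries and problem description

### Notation and the scalar system

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_k$ is the $k$th coordinate vector. Scalar functions act on vectors componentwise, $\odot$ is the componentwise product, and $\operatorname{sign}(0)=0$. We work with
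$$\phi(s)=\big(\alpha|s|^\mu+\beta|s|^\nu\big)\operatorname{sign}(s),\qquad \alpha,\beta>0,\quad 0<\mu<1<\nu .$$
For $s>0$ let $\psi(s)=\phi(s)/s$. The function $t\mapsto\psi(e^t)$ is strictly convex and tends to infinity at both ends. Hence $\psi$ decreases to a minimum $\kappa=\psi(s_*)>0$ and then increases. Put
$$T_\phi=\int_0^\infty\frac{ds}{\phi(s)},\qquad H(v)=\langle v,\phi(v)\rangle=\sum_{v_k\ne0}v_k^2\,\psi(|v_k|).$$
The number $T_\phi$ is the supremum of the settling times of $\dot s=-\phi(s)$. By [1, Theorem 1],
$$T_\phi=\frac{\pi(\alpha/\beta)^\omega}{\alpha(\nu-\mu)\sin\pi\omega},\qquad \omega=\frac{1-\mu}{\nu-\mu}.$$
For (1), we have $\mu=a/b$, $\nu=2-\mu$, $s_*=1$ and $\kappa=2$.

### The algorithm

As in [10], $m$ agents on a connected undirected graph minimize $\sum_if_i(x)$ subject to $g_i(x)\le0$ and $Ax=c$. Here $A\in\mathbb R^{q\times n}$ has full row rank.

**Assumption 1** The costs $f_i$ are convex and Lipschitz. The components $g_{ik}$ of $g_i$ are convex, the sets $\{g_i\le0\}$ are bounded, and Slater's condition holds.

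Let $G_i=\sum_k\max\{g_{ik},0\}$, let $\mathcal N_i$ be the neighbor set of agent $i$, and let $\sigma,\lambda>0$. The algorithm is
$$\dot x_i=\phi(v_i)-\xi_i+|\xi_i|\odot\operatorname{sign}(v_i),\qquad v_i=\Pi_\Omega(x_i)-x_i,\tag{2}$$
where $\Pi_\Omega$ is the projection onto $\Omega$ and
$$\xi_i\in\partial f_i(x_i)+\sigma\,\partial G_i(x_i)+2\lambda\sum_{j\in\mathcal N_i}\partial\|x_i-x_j\|.$$
A solution is an absolutely continuous curve satisfying (2) almost everywhere.

**Remark 1** The action of $|\cdot|$ and $\operatorname{sign}$ on vectors is not spelled out in [10]. We use the componentwise reading, under which the distributed form (17) and the stacked form (18) of that paper coincide. If $|v|$ and $\operatorname{sign}(v)$ are instead read as $\|v\|$ and $v/\|v\|$, as in the normalized flows of [5], the bound $T_\phi$ does hold. The optimality statements of [10] are not used here.

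**Definition 1** The *worst-case entering time* $\mathcal T(n,q)$ is the supremum of all $\tau$ with the following property. For some problem in $\mathbb R^n$ satisfying Assumption 1 with at most $q$ equality constraints, (2) has a solution on $[0,\tau]$ with $x_i(\tau)\notin\Omega$ for some $i$. The quantity $\mathcal T_0(n,q)$ is defined in the same way for the cost-free flow $\dot x=\phi(\Pi_\Omega(x)-x)$.

Appending zero columns to $A$ shows that both quantities are nondecreasing in $n$.

All our lower bounds use $c=0$ and identical agents with a common trajectory. We take $g_i(x)=\|x\|^2-R_0^2$, with $R_0$ so large that this constraint is never active. The last two terms in $\xi_i$ can then be chosen to be zero. Hence the examples work for every graph and all $\sigma,\lambda>0$. Taking $f_i\equiv0$ gives $\mathcal T_0\le\mathcal T$.

### A comparison lemma

Let $P=A^T(AA^T)^{-1}A$ and $v=\Pi_\Omega(x)-x$. Then $Pv=v$, and $\dot v=-P\dot x$ along any absolutely continuous curve. Call such a curve *admissible* if
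$$\dot x=\phi(v)+w,\qquad\langle w,v\rangle\ge0\quad\text{a.e.}\tag{3}$$
Since $|\xi_k||v_k|\ge\xi_kv_k$, each agent's trajectory in (2) is admissible. Condition (3) is closed in $(x,\dot x)$ and convex in $\dot x$, so Filippov solutions are admissible as well.

**Lemma 1** *Let $\Psi$ be continuous and positive on $(0,\infty)$. Suppose $\|v\|^2/H(v)\le\Psi(\|v\|)$ for every nonzero $v$ in the range of $P$. Then every admissible curve lies in $\Omega$ at all times $t\ge\int_0^\infty\Psi(\rho)\,d\rho/\rho$ of its domain.*

*Proof* Let $\rho=\|v\|$. By (3),
$$\tfrac12\tfrac{d}{dt}\rho^2=-\langle v,\dot x\rangle\le-H(v),$$
so $\rho$ is nonincreasing. If $\rho(\tau)>0$, then $\dot\rho\le-\rho/\Psi(\rho)$ a.e. on $[0,\tau]$. Therefore
$$\tau\le\int_{\rho(\tau)}^{\rho(0)}\Psi(\rho)\frac{d\rho}{\rho}<\int_0^\infty\Psi(\rho)\frac{d\rho}{\rho}.\qquad\square$$

## Entering time analysis

### Upper bounds

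**Theorem 1** *Let $A\in\mathbb R^{q\times n}$ have full row rank, and let $p=\max_kP_{kk}\le1$. Every admissible curve, and hence every agent of (2), lies in $\Omega$*

(i) *for $t\ge qT_\phi$, provided $\nu\le3$;*

(ii) *for $t\ge T_\phi+\dfrac{\ln(np)}{2\kappa}$.*

*Proof* Let $v\ne0$ lie in the range of $P$, and put $\rho=\|v\|$. The standard leverage inequality gives
$$|v_k|=|\langle Pe_k,v\rangle|\le\sqrt{P_{kk}}\,\rho,\qquad\text{and}\qquad \sum_kP_{kk}=q.\tag{4}$$

(i) By the Cauchy–Schwarz inequality,
$$\rho^4\le H(v)\sum_{v_k\ne0}\frac{v_k^2}{\psi(|v_k|)}.$$
The function $s^2/\psi(s)=1/(\alpha s^{\mu-3}+\beta s^{\nu-3})$ is increasing when $\nu\le3$. So (4) yields
$$\frac{\rho^2}{H(v)}\le\Psi(\rho):=\sum_{P_{kk}>0}\frac{P_{kk}}{\psi(\sqrt{P_{kk}}\,\rho)}.$$
The measure $d\rho/\rho$ is invariant under scaling. Hence the $k$th term integrates to $P_{kk}T_\phi$, and Lemma 1 gives the bound $qT_\phi$.

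(ii) Let $\theta=v/\rho$ and $E=\sum_{\theta_k\neq0}\theta_k^2\ln|\theta_k|$. The entropy $-2E$ of the probability vector $(\theta_k^2)$ is at most $\ln n$. By (4), $E\le\frac12\ln p$. Jensen's inequality for $t\mapsto\psi(e^t)$ with weights $\theta_k^2$ gives
$$\frac{H(v)}{\rho^2}=\sum_{\theta_k\ne0}\theta_k^2\,\psi(\rho|\theta_k|)\ge\psi(\rho e^E)\ge\min_{\rho/\sqrt n\le s\le\rho\sqrt p}\psi(s).\tag{5}$$
The minimum on the right equals

- $\psi(\rho\sqrt p)$ for $\rho\le s_*/\sqrt p$;
- $\kappa$ for $s_*/\sqrt p\le\rho\le s_*\sqrt n$;
- $\psi(\rho/\sqrt n)$ for $\rho\ge s_*\sqrt n$.

Take its reciprocal as $\Psi$ in Lemma 1. The three ranges contribute $\int_0^{s_*}ds/\phi$, $\ln(np)/(2\kappa)$ and $\int_{s_*}^\infty ds/\phi$. Their sum is the stated bound. $\square$

**Remark 2** The power-mean inequality gives $H(v)\ge\alpha\rho^{1+\mu}+\beta n^{(1-\nu)/2}\rho^{1+\nu}$. Even with the least scalar bound of [1], this leads to $n^{\omega(\nu-1)/2}T_\phi$. That argument lets the residual be concentrated in the first term and spread out in the second. Inequality (5) uses the same residual in both terms.

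### Dependence on the number of constraints

The next theorem shows that $q$ constraints can consume $q$ full settling times in succession. Just before one variable of the construction vanishes, it pushes the next variable far from zero.

**Theorem 2** *For every $\varepsilon\in(0,T_\phi)$ there is an integer $R\ge2$, depending only on $\phi$ and $\varepsilon$, such that*
$$\mathcal T_0(n,q)\ge q(T_\phi-\varepsilon)\qquad\text{for all }q\ge1,\ n\ge6R^{q-1}.$$

*Proof* **Step 1: the constants.** Choose $\Lambda\ge2$ and $\varrho\in(0,1]$, and define $\tau$, so that
$$\int_0^\Lambda\frac{ds}{\phi(s)+\varrho}\ge T_\phi-\varepsilon,\qquad 3\tau=\int_1^2\frac{ds}{\phi(s)+1}.$$
Let
$$F(s,y)=\tfrac13\phi(s-2y)+\tfrac23\phi(s+y).$$
This function is increasing in $s$, and $F(s,0)=\phi(s)$. As $y\to+\infty$, we have $F(\Lambda+1,y)\sim-\frac13\beta(2^\nu-2)y^\nu$. Since $\nu>1$, there are $c_0>0$ and $Y\ge1$ with
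$$F(\Lambda+1,y)\le-1-c_0y^\nu\qquad(y\ge Y).\tag{6}$$
Choose $K\ge Y$ so large that
$$6\int_K^\infty\frac{ds}{\phi}\le\tau,\qquad c_0K^\nu\tau\ge8K\Lambda,\qquad 2\big(\phi(\Lambda+1+Y)+1\big)\int_0^{Y/K}\frac{ds}{\phi}\le1.\tag{7}$$
Finally, choose an integer $R\ge2K^2$ with $\frac{4K}{3R}\phi(8K^2\Lambda)\le\varrho$.

**Step 2: the constraints.** For $z\in\mathbb R^q$ put $z_0=0$. Define a matrix $B$ by listing the entries of $Bz$. For each $j=1,\dots,q$, take

- $R^{q-j}$ copies of $z_j-2Kz_{j-1}$;
- $2R^{q-j}$ copies of $z_j+Kz_{j-1}$.

There are $3(1+R+\dots+R^{q-1})\le6R^{q-1}$ entries. Since $(s-2y)^2+2(s+y)^2=3s^2+6y^2$,
$$B^TB=\operatorname{diag}(3R^{q-j}\gamma_j),\qquad \gamma_j=1+2K^2/R\ \ (j<q),\qquad\gamma_q=1.$$
In particular, $1\le\gamma_j\le2$.

Let $A=B^T$ and $z=(B^TB)^{-1}B^Tx$, so that $v=-Bz$. The cost-free flow has continuous right-hand side and nonincreasing $\|v\|$, so it has a global solution from every initial point. It satisfies $B^TB\dot z=-B^T\phi(Bz)$, that is,
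$$\gamma_j\dot z_j=-F(z_j,Kz_{j-1})-E_j,\tag{8}$$
where $E_q=0$ and
$$E_j=\frac{2K}{3R}\big[\phi(z_{j+1}+Kz_j)-\phi(z_{j+1}-2Kz_j)\big]\qquad(j<q).$$

We record three properties of (8).

(a) We have $E_jz_j\ge0$. Moreover, $|E_j|\le\varrho$ whenever $|z_j|\le2K\Lambda$ and $|z_{j+1}|\le4K^2\Lambda$.

(b) Suppose $z_j\ne0$ and $|z_j|\ge2K|z_{j-1}|$. Both arguments of $\phi$ in $F(z_j,Kz_{j-1})$ then have the sign of $z_j$ or vanish, and one of them has modulus at least $|z_j|$. Hence $\frac{d}{dt}|z_j|\le-\phi(|z_j|)/6$. By the first condition in (7), if $W\ge1$ and $|z_{j-1}|\le W$ on $[t,\infty)$, then $|z_j|\le2KW$ on $[t+\tau,\infty)$. If the latter bound holds at time $t$, it holds on $[t,\infty)$.

(c) Suppose $z_{j-1}=0$ on $[t,\infty)$ and $z_j(t)>0$. Then $\dot z_j\le-\phi(z_j)/2$ until $z_j$ reaches zero, which happens in finite time. Afterwards $z_j$ stays at zero.

**Step 3: the induction.** Start from $z(0)=\Lambda e_1$. We claim that for each $j$ there is a time $t_j$ such that
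$$z_{j-1}=0\text{ on }[t_j,\infty),\qquad z_j(t_j)=\Lambda,\qquad |z_{j+1}|\le4K^2\Lambda\text{ on }[t_j,\infty),\tag{9}$$
where the last condition is omitted for $j=q$. By (b) and (c), this holds for $j=1$ with $t_1=0$.

Assume (9). By (a) and (c), $z_j$ decreases to zero at some time $s_j$, and
$$-\phi(z_j)-\varrho\le\dot z_j\le-\phi(z_j)/2\qquad\text{on }[t_j,s_j).$$
Consequently,
$$s_j\ge t_j+T_\phi-\varepsilon,\qquad z_j\ge1\text{ on }[t_j,t_j+3\tau].\tag{10}$$

Now let $j<q$. By (b), $|z_{j+1}|\le2K\Lambda$ from time $t_j+\tau$ on. If $j+2\le q$, a second application gives $|z_{j+2}|\le4K^2\Lambda$ from time $t_j+2\tau$ on. In either case, $|E_{j+1}|\le1$ from time $t_j+2\tau$ on.

Let $t'\in[t_j,s_j)$ be the time at which $Kz_j=Y$. Since $Y\le K$, (10) gives $t'\ge t_j+3\tau$. On $[t_j+2\tau,t']$, (6) and (8) show that
$$\dot z_{j+1}\ge\tfrac12c_0(Kz_j)^\nu>0\qquad\text{whenever }z_{j+1}\le\Lambda+1.$$
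On $[t_j+2\tau,t_j+3\tau]$ this rate is at least $c_0K^\nu/2$, and the distance to be covered is at most $2K\Lambda+\Lambda+1\le4K\Lambda$. By the second condition in (7), $z_{j+1}$ is at least $\Lambda+1$ at some time in this interval. It remains so up to time $t'$.

The interval $[t',s_j]$ has length at most $2\int_0^{Y/K}ds/\phi$. On it $0\le Kz_j\le Y$, so
$$\dot z_{j+1}\ge-\phi(\Lambda+1+Y)-1\qquad\text{whenever }z_{j+1}\le\Lambda+1.$$
The third condition in (7) gives $z_{j+1}(s_j)\ge\Lambda$. By (c), $z_{j+1}$ equals $\Lambda$ at some time $t_{j+1}\ge s_j$. This proves (9) for $j+1$.

By (10), $s_q\ge q(T_\phi-\varepsilon)$. The residual is nonzero just before $s_q$, which proves the theorem. $\square$

**Corollary 1** *Let $\nu\le3$. For every $q\ge1$,*
$$\lim_{n\to\infty}\mathcal T(n,q)=\lim_{n\to\infty}\mathcal T_0(n,q)=qT_\phi .$$
*Moreover, there are $c_1,c_2>0$, depending only on $\phi$, such that for $1\le q\le n$,*
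$$c_1\min\{q,\ln2n\}\le\mathcal T_0(n,q)\le\mathcal T(n,q)\le c_2\min\{q,\ln2n\}.$$

*Proof* The limits and the upper bound follow from Theorems 1 and 2. For the lower bound when $n\ge6$, apply Theorem 2 with $\varepsilon=T_\phi/2$ and $\min\{q,1+\lfloor\log_R(n/6)\rfloor\}$ constraints. For $n<6$, the choice $A=e_1^T$ gives $\mathcal T_0\ge T_\phi$. $\square$

**Remark 3** The fixed-time property asserted in [10, Theorem 2] is confirmed by Theorem 1. Under the componentwise reading, the bound $T_\phi$ obtained in its proof holds for $q=1$. For each $q\ge2$, it must in general be multiplied by $q$.

### Dependence on the dimension

Define
$$H_n(\rho)=\min\{H(v):v\in\mathbb R^n,\ \|v\|=\rho\},\qquad U(n)=\int_0^\infty\frac{\rho\,d\rho}{H_n(\rho)}.$$
The function $H_n$ is continuous and increasing in $\rho$, and nonincreasing in $n$. Let $H_\infty=\lim_nH_n$ and
$$\delta=\int_{s_*}^\infty\Big(\frac1\kappa-\frac{\rho^2}{H_\infty(\rho)}\Big)\frac{d\rho}{\rho}.$$

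**Lemma 2** *We have $0\le\delta<\infty$ and*
$$U(n)=T_\phi+\frac{\ln n}{2\kappa}-\delta_n,\qquad 0\le\delta_n\to\delta .$$
*For the function (1), $\delta\le(1-a/b)^2/768$.*

*Proof* Inequality (5) with $p=1$ holds for every nonzero $v\in\mathbb R^n$. For $\rho\le s_*$, a coordinate vector attains it. For $\rho\ge s_*\sqrt n$, a vector with equal entries attains it. Thus
$$H_n(\rho)=\rho^2\psi(\rho)\quad(\rho\le s_*),\qquad H_n(\rho)=\rho^2\psi(\rho/\sqrt n)\quad(\rho\ge s_*\sqrt n).\tag{11}$$
The formula for $U(n)$ follows, with
$$\delta_n=\int_{s_*}^{s_*\sqrt n}\Big(\frac1\kappa-\frac{\rho^2}{H_n(\rho)}\Big)\frac{d\rho}\rho .$$
The integrand is nonnegative because $H_n(\rho)\ge\kappa\rho^2$.

For $k<n$, the interval $[s_*\sqrt k,s_*\sqrt{k+1}]$ has logarithmic length $\Delta_k=\frac12\ln(1+1/k)$. Split it at its geometric midpoint. Bound $H_n$ from above by a vector with $k$ equal nonzero entries on the first part, and with $k+1$ on the second. This gives a majorant of the integrand that is independent of $n$ and has integral
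$$\sum_{k\ge1}\int_{-\Delta_k/2}^{\Delta_k/2}\Big(\frac1\kappa-\frac1{\psi(s_*e^t)}\Big)dt.\tag{12}$$
The integrand in (12) is $O(t^2)$, so the sum converges. Dominated convergence gives $\delta_n\to\delta$.

For (1), $\psi(e^t)=2\cosh((1-\mu)t)$, and the integrand in (12) is at most $(1-\mu)^2t^2/4$. By Jensen's inequality, $\ln^3(1+1/k)\le\int_k^{k+1}s^{-3}ds$, so $\sum_k\Delta_k^3\le1/16$. Hence
$$\delta\le\frac{(1-\mu)^2}{48}\sum_k\Delta_k^3\le\frac{(1-\mu)^2}{768}.\qquad\square$$

**Remark 4** The same estimate applies to the consensus protocol $\dot x=-B\phi(B^Tx)$. Here $B$ is an oriented incidence matrix of a connected graph with $M$ edges and algebraic connectivity $\lambda_2$. The disagreement norm satisfies $\rho\dot\rho\le-H_M(\sqrt{\lambda_2}\,\rho)$. Hence consensus is reached by time
$$\frac{U(M)}{\lambda_2}\le\frac1{\lambda_2}\Big(T_\phi+\frac{\ln M}{2\kappa}\Big).$$
A logarithm thus replaces the power of the network size in estimates of the type in [8,11].

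We now show that $U(n)$ is asymptotically attained. The term $-\xi+|\xi|\odot\operatorname{sign}(v)$ in (2) can never increase $\|v\|$. It can, however, turn $v$ toward a direction in which the subsequent decay is slow.

**Definition 2** A *schedule* is a finite chain of arcs in $\mathbb R^r\setminus\{0\}$, each starting where the previous one ends. Each arc is of one of two kinds:

- a *drift*, which is a solution of $\dot z=-\phi(z)$ over a time interval of positive length;
- a *kick*, which is a segment from $y$ to $y'$ with $\langle y',y-y'\rangle>0$.

The following lemma realizes any schedule by a convex cost. The cost is a maximum of affine functions that become active in turn, in the spirit of the lower-bound functions of [7].

**Lemma 3** *Suppose a schedule in $\mathbb R^r$ has $M\ge1$ kicks and total drift time $D$. Then $\mathcal T(n,r)\ge D$ for all $n\ge r+M+1$.*

*Proof* It suffices to take $n=r+M+1$. If the $j$th kick goes from $y$ to $y'$, put $d_j=y-y'$. Then $\langle d_j,z\rangle\ge\langle d_j,y'\rangle>0$ on that segment.

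Let $N\in\mathbb R^{M\times r}$ have rows $d_j^T$. For $0<\eta\le1$ set
$$A=(I_r,\ \eta N^T,\ 0),\qquad Q=AA^T=I_r+\eta^2N^TN.$$
With $z=Q^{-1}Ax$, the residual is
$$v=-A^Tz=-(z,\ \eta Nz,\ 0).$$

**Step 1: following the schedule.** Give each drift its own duration and each kick the duration $\eta$. This produces consecutive intervals $(t_{l-1},t_l)$, $l=1,\dots,L$, with $t_0=0$ and $t_L\ge D$. Let $h=d_j/\eta$ during the $j$th kick and $h=0$ during drifts. Let $z_\eta$ start at the initial point of the schedule and solve
$$Q\dot z=-\phi(z)-\eta N^T\phi(\eta Nz)-h(t).\tag{13}$$
Since $\frac d{dt}\|Q^{1/2}z\|\le\|h\|$ and $\int\|h\|\,dt=\sum_j\|d_j\|$, this solution exists on $[0,t_L]$ and is bounded uniformly in $\eta$.

During the $j$th kick, (13) gives
$$z_\eta(t_{l-1}+\eta s)=z_\eta(t_{l-1})-sd_j+O(\eta),\qquad0\le s\le1.$$
During a drift, $\dot z_\eta=-\phi(z_\eta)+O(\eta)$. Since $\phi$ is monotone, the distance from the scheduled drift grows at rate $O(\eta)$. By induction over the arcs, $z_\eta$ stays within $O(\eta)$ of the schedule.

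Fix $\eta$ so small that $z_\eta(t_L)\ne0$ and $\langle d_j,z_\eta\rangle>0$ throughout the $j$th kick, for every $j$.

**Step 2: the state trajectory.** Put $\zeta_l=e_{r+j}/(2\eta^2)$ if arc $l$ is the $j$th kick, and $\zeta_l=0$ if it is a drift. For a constant $C>0$ let
$$C_l=(L+1-l)C,\qquad \xi^{(l)}=\zeta_l+C_le_n.$$
Define $x$ by $x(0)=A^Tz_\eta(0)$ and
$$\dot x=\phi(-A^Tz_\eta)-2\zeta_l-C_le_n\qquad\text{on }(t_{l-1},t_l).$$
We have $Ae_{r+j}=\eta d_j$ and $Ae_n=0$. Comparison with (13) gives $Ax=Qz_\eta$, so $v=-A^Tz_\eta$.

In particular, $v_n=0$ at all times, and $v_{r+j}<0$ during the $j$th kick. Therefore
$$\dot x=\phi(v)-\xi^{(l)}+|\xi^{(l)}|\odot\operatorname{sign}(v)\qquad\text{on }(t_{l-1},t_l).\tag{14}$$

**Step 3: the cost.** Let $\ell_l(x)=\langle\xi^{(l)},x\rangle+b_l$. Choose the constants $b_l$ successively so that $\ell_l=\ell_{l+1}$ at $x(t_l)$. The first $n-1$ coordinates of $\dot x$ are bounded independently of $C$, while $\dot x_n\le-C$. For large $C$ and every $l<L$, it follows that
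$$\frac d{dt}(\ell_l-\ell_{l+1})(x(t))=\langle\zeta_l-\zeta_{l+1},\dot x\rangle+C\dot x_n<0\qquad\text{a.e. on }[0,t_L].$$
Hence, at $x(t)$ with $t_{l-1}<t<t_l$,
$$\ell_1<\dots<\ell_l>\dots>\ell_L.$$
The convex Lipschitz function $f=\max_l\ell_l$ thus has gradient $\xi^{(l)}$ there. Give every agent the cost $f$. By (14), $x$ is a solution of (2), and $x(t_L)\notin\Omega$. $\square$

**Theorem 3** *For all $\alpha,\beta>0$ and $0<\mu<1<\nu$,*
$$\mathcal T(n,n)=T_\phi+\frac{\ln n}{2\kappa}-\delta+o(1)\qquad(n\to\infty).$$
*In particular, for the function (1),*
$$\mathcal T(n,n)=\frac{\pi b}{2(b-a)}+\frac14\ln n-\delta+o(1),\qquad 0\le\delta\le\frac{(1-a/b)^2}{768}.$$

*Proof* Lemma 1 with $\Psi=\rho^2/H_n$ gives $\mathcal T(n,n)\le U(n)$. By Lemma 2, it remains to prove $\mathcal T(n,n)\ge U(n)-o(1)$.

We first note that many small kicks turn a vector at almost no loss of norm. This device is familiar from products of projections; see, for example, [6]. Let $r\ge2$ and $S\ge4$. Let $y,y'\in\mathbb R^r\setminus\{0\}$ make an angle $\Theta\le\pi$, with $\|y'\|=e^{-10/S}\|y\|$. In a plane containing both, join them through points $y^{(i)}$ at angle $i\Theta/S$ from $y$ and of norm $e^{-10i/S^2}\|y\|$. Then
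$$\langle y^{(i+1)},y^{(i)}-y^{(i+1)}\rangle=\|y^{(i)}\|\,\|y^{(i+1)}\|\big(\cos(\Theta/S)-e^{-10/S^2}\big)>0,$$
because $\cos s\ge e^{-s^2}$ on $[0,1]$ and $\pi^2<10$. So $S$ kicks lead from $y$ to $y'$.

For large $n$, put
$$r=n-\lceil\sqrt n\rceil,\qquad \Delta=r^{-1/8},\qquad S=\lceil r^{1/4}\rceil,\qquad J=\Big\lceil\frac{2\ln r}{\Delta}\Big\rceil,\qquad \Delta'=\Delta-\frac{10}S>0 .$$
Let $\rho_j=re^{-j\Delta}$, so that $\rho_0=r$ and $\rho_J\le1/r$. Choose $y_j\in\mathbb R^r$ with $\|y_j\|=\rho_j$ and $H(y_j)=H_r(\rho_j)$.

For $j=1,\dots,J$, drift from $y_j$ until the norm equals $\rho_je^{-\Delta'}$. If $j<J$, then use $S$ kicks to reach $y_{j+1}$. This schedule has at most $JS=O(r^{3/8}\ln r)$ kicks, so Lemma 3 applies in dimension $n$.

Along a drift each $|z_k|$ is nonincreasing, and hence so is $H(z)$. Also $\frac d{dt}\|z\|^2=-2H(z)$. The $j$th drift therefore lasts at least
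$$\frac{\rho_j^2(1-e^{-2\Delta'})}{2H_r(\rho_j)}\ \ge\ \frac{1-e^{-2\Delta'}}{e^{2\Delta}-1}\int_{\rho_j}^{\rho_{j-1}}\frac{\rho\,d\rho}{H_r(\rho)},$$
where we used that $H_r$ is increasing. The factor before the integral is $1-O(r^{-1/8})$. Summing over $j$ and applying (11) to the two omitted tails, we obtain
$$\mathcal T(n,n)\ge\big(1-O(r^{-1/8})\big)\Big(U(r)-\int_0^{1/r}\frac{ds}{\phi}-\int_{\sqrt r}^\infty\frac{ds}{\phi}\Big).$$
Both integrals tend to zero. By Lemma 2, $U(r)=O(\ln r)$ and $U(r)=U(n)-o(1)$. The theorem follows. $\square$

**Remark 5** The costs in Theorem 3 depend on $n$, and no uniform bound on their Lipschitz constants is claimed. For zero costs, Theorems 1 and 2 give the order $\ln n$ but not its coefficient. Table 1 compares the available estimates.

**Table 1** Bounds on the entering time for the function (1) acting componentwise

| Argument | Bound | Status |
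|---|---|---|
| Scalar computation [10] | $T_\phi$ | Valid for $q=1$; fails in general for $q\ge2$ |
| Power mean with [1] | $n^{(b-a)/(4b)}T_\phi$ | Valid; not of the right order |
| Theorem 1(i) | $qT_\phi$ | Least bound independent of $n$ |
| Theorem 1(ii) | $T_\phi+\frac14\ln n$ | Within $1/768$ of the worst case for large $n$ |

## Examples

Both examples use (1) with $a/b=1/3$, so $T_\phi=3\pi/4\approx2.36$. The values are computed from the formulas above.

**Example 1** Let $A$ be a single unit row $(A_1,\dots,A_n)$. The residual lies on a line, and the cost-free flow reduces to
$$\dot\rho=-\alpha_A\rho^{1/3}-\beta_A\rho^{5/3},\qquad\alpha_A=\sum_k|A_k|^{4/3},\qquad\beta_A=\sum_k|A_k|^{8/3}.$$
Its worst-case entering time is $T_\phi/\sqrt{\alpha_A\beta_A}$. By the Cauchy–Schwarz inequality, $\alpha_A\beta_A\ge1$, with equality exactly when the nonzero entries have equal modulus. For the row $(1,1,-2)/\sqrt6$ of [10, Example 2], the time is about $2.30$. Both simulations in [10] have one equality constraint, so neither could have violated the scalar bound.

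**Example 2** Let $n=10^6$. The power-mean estimate is $10T_\phi\approx23.56$. Theorem 1 gives about $5.81$ for every $A$, and about $4.71$ if $q=2$.

In any dimension, suppose the rows of $A$ are orthogonal and have entries $\pm1$. Then $P_{kk}=q/n$ for all $k$. Theorem 1(ii) improves to $T_\phi+\frac14\ln q$, regardless of $n$.

## Conclusions

We have determined how long the componentwise projection algorithm (2) can take to enter its equality constraint set. For $\nu\le3$, which includes the algorithm of [10], the least dimension-free bound with $q$ constraints is $qT_\phi$. For all exponents $0<\mu<1<\nu$, the worst case in dimension $n$ is $T_\phi+\ln n/(2\kappa)-\delta+o(1)$. Two questions remain open: the coefficient of $\ln n$ for the cost-free flow, and whether the bound $qT_\phi$ persists for $\nu>3$.
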